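\documentclass[reqno,11pt,a4paper]{article}
\usepackage{amssymb,amsthm,amsmath,fullpage}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\e}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\renewcommand{\d}{\,\mathrm{d}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}
\title{Adaptive visit orders in M/G/$\infty$ polling systems\\ with random visit times}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the order in which a group of infinitely many servers should visit $N$ queues with Poisson arrivals, when visit times are random and do not depend on the queue lengths. Vlasiou and Yechiali found an index rule that maximises the expected throughput of one Hamiltonian tour planned in advance. We solve the problem for any number of tours, and for discounted throughput, among all policies that may choose each visit after observing the past. The solution is again an index rule that ignores the queue lengths, but the index is different, and repeating the one-tour rule can be the worst policy. We then consider the long-run mean sojourn time under Hamiltonian tours, assuming that interrupted services are resampled and that visit and switch-over times have finite variance. Here queue lengths do matter. Re-planning at the start of each tour gains at most a factor of two over a fixed order, and this factor is sharp. Finally, we construct a policy that is optimal among all adaptive ones up to an additive error that is uniform in the arrival rates and service times. The error is $O(N^{-1/2})$ mean cycle times when the visit and switch-over times are, in root mean square, $O(1/N)$ mean cycle times.
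\end{abstract}

\section{Introduction}\label{s:intro}
In a polling system several queues share a service facility that travels between them. Such systems describe traffic lights, production lines and communication protocols; see Boon, van der Mei and Winands~\cite{boon} for a survey. A common way to control the route while treating the queues fairly is to use \emph{Hamiltonian tours}: every queue is visited once per cycle, in an order that may change from cycle to cycle.

Browne and Yechiali~\cite{browne} obtained index rules that optimise the length of the next tour under gated and exhaustive service. Van der Wal and Yechiali~\cite{wal} treated service in unlimited batches, for three criteria that each concern one tour. Fabian and Levy~\cite{fabian} compared the waiting times of tour policies in symmetric single-server systems. Vlasiou and Yechiali~\cite{vy} introduced the model studied here, in which infinitely many servers stay at queue $i$ for a random time $V_i$ and then incur a switch-over time $D_i$. Let $\lambda_i$ be the arrival rate and $p_i$ the probability that a waiting customer finishes within one visit. Their main theorem says that the expected throughput of one tour, planned at its start, is maximised by visiting the queues in increasing order of
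\begin{equation}\label{eq:vy}
\frac{\lambda_ip_i}{\e[V_i]+\e[D_i]},
\end{equation}
whatever the queue lengths are. They also observed that all fixed orders give the same mean sojourn time.

In this paper we remove the restriction to one tour and the restriction to routes planned in advance. Theorem~\ref{th:index} describes all the adaptive policies that maximise the expected throughput over any finite number of rounds, provided that the number of visits to each queue in each round is prescribed. It allows weighted departures and general rules for interrupted services, and it contains both theorems of~\cite{vy}. One of the optimal policies is a fixed route given by an index. For Hamiltonian tours in the model of~\cite{vy}, with a discount factor $\beta$ per tour, the index is~\eqref{eq:vy} divided by $1-\beta(1-p_i)$.

Counting departures per tour disregards their timing within the tour, which the mean sojourn time takes into account. We study this criterion for Hamiltonian tours with resampled services and with visit and switch-over times of finite variance. Theorem~\ref{th:gain} gives the largest possible gain from re-planning at the start of each tour, as an exact function of $p_i$. Theorem~\ref{th:call} gives a policy that is optimal among all adaptive policies up to an additive error, which is small compared with the cycle time when the cycle consists of many short visits.

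The paper is arranged as follows. Section~\ref{s:model} describes the model and the policies. Section~\ref{s:throughput} deals with throughput. In Section~\ref{s:sojourn} we derive an identity for the mean sojourn time under an arbitrary policy and use it to bound the value of information. Section~\ref{s:control} constructs the nearly optimal policy and relates it to work on weakly coupled decision processes.

\section{Model description and notation}\label{s:model}
There are $N\ge2$ queues with independent Poisson arrivals at rates $\lambda_i>0$. Initially queue $i$ holds $n_i$ customers. A visit to queue $i$ occupies a \emph{slot}, made up of an entry time $E_i$, a visit time $V_i$ and an exit time $D_i$. We call these the \emph{durations}. The visit time begins at the \emph{polling instant}, and while it lasts all customers at the queue are in service. Durations are drawn afresh for each visit and are independent of each other and of everything else. We write
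\[
T_i=E_i+V_i+D_i,\qquad \tau_i=\e[T_i]\in(0,\infty),\qquad c=\sum_{i=1}^N\tau_i .
\]
The basic model of~\cite{vy} has $E_i=0$. Their model with a central point is obtained by reading $D_i$ as the return time.

Service times at queue $i$ are distributed as $B_i$, and $p_i=1-q_i=\p[B_i\le V_i]$. Under \emph{resampling}, which is the rule in~\cite{vy}, an interrupted customer draws a new service time at the next visit. Section~\ref{s:throughput} needs less. There the customers of each queue carry i.i.d.\ marks, and the progress of a customer may be any function of his mark and of the lengths of the service periods offered to him so far. Let $K_i\in\{1,2,\ldots,\infty\}$ be the number of visits needed by a customer who arrives while queue $i$ is not being served. Under resampling $\p[K_i=k]=p_iq_i^{k-1}$. If service is resumed instead, then $\p[K_i\le k]=\p[B_i\le V_{i1}+\dots+V_{ik}]$, where $V_{ij}$ denotes the $j$-th visit time at queue $i$.

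Slots follow one another without idling. An \emph{adaptive policy}, or simply a \emph{policy}, selects the queue at the beginning of each slot, using the whole history and independent randomisation. A policy for Hamiltonian tours is \emph{semi-dynamic} if it fixes the order of each tour when that tour begins. The \emph{nominal start} $z$ of a slot is the sum of the mean lengths $\tau$ of the slots that precede it.

\subsection*{Law of motion}
In Sections~\ref{s:sojourn} and~\ref{s:control} we assume Hamiltonian tours, resampling, $p_i>0$ and $\e[T_i^2]<\infty$. Times and nominal starts are then measured from the beginning of the tour. We build each tour from the policy's randomisation and the following independent ingredients for each queue $i$:
\begin{itemize}
\item the durations $E_i,V_i,D_i$, and the arrivals at queue $i$ during $V_i$;
\item a Poisson process $A_i(t)$, $t\ge0$, of rate $\lambda_i$, which gives the other arrivals on a clock that stands still during $V_i$;
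\item a fresh service time for every potential customer.
\end{itemize}
By the strong Markov property this gives the right law. The tour length $C=\sum_iT_i$ does not depend on the policy, and neither does $C_{/i}=C-V_i$.

Suppose that queue $i$ starts the tour with $n$ customers and is polled at time $U_i$. The number $X_i$ found there and the number $n'$ present at the end of the tour are
\begin{equation}\label{eq:lom}
X_i=n+A_i(U_i),\qquad n'=n+A_i(C_{/i})+R_i,
\end{equation}
where $R_i$ is the net change in the queue length during $V_i$.

Let $\mathcal G^i_t$ be generated by the earlier tours, by $A_i$ on $[0,t]$, and by all other ingredients of the present tour except $V_i$, the arrivals at queue $i$ during $V_i$, and the service times at queue $i$. Then $U_i$ is a stopping time and $A_i$ is a Poisson process for this filtration. The excepted variables are independent of $\mathcal G^i_\infty$.

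\section{Throughput}\label{s:throughput}
A \emph{plan} consists of $H$ successive rounds. Round $h$ must contain exactly $M_{ih}\ge0$ visits to queue $i$, in an order chosen by the policy. Put $M_i=\sum_hM_{ih}$, and let $(i,j)$ denote the $j$-th visit to queue $i$. Each departure during visit $(i,j)$ earns a reward $a_{ij}$. If all $a_{ij}=1$, the total reward is the throughput $\theta$. Define
\begin{equation}\label{eq:g}
\rho_{ij}=\sum_{k=1}^{M_i-j+1}\p[K_i=k]\,a_{i,j+k-1},\qquad g_{ij}=\lambda_i(\rho_{ij}-\rho_{i,j+1}),
\end{equation}
with $\rho_{i,M_i+1}=0$. Thus $\rho_{ij}$ is the value of a customer who arrives between visits $(i,j-1)$ and $(i,j)$.

\subsection{Expected reward}
We first show that a policy affects the expected reward only through the law of its route.

\begin{lemma}\label{l:reward}
Under any policy the expected total reward equals $\e[\Phi]$ plus a constant that does not depend on the policy, where $\Phi=\sum_{i,j}g_{ij}z_{ij}$ and $z_{ij}$ is the nominal start of visit $(i,j)$.
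\end{lemma}

\begin{proof}
Attach the durations to the visits $(i,j)$ in advance. Let $P_{ij}$ be the polling instant of $(i,j)$, and let $G_{ij}=P_{ij}-P_{i,j-1}-V_{i,j-1}$ be the length of the absence that precedes it, with $P_{i0}=V_{i0}=0$.

The reward from an initial customer of queue $i$ is a function of his mark and of $V_{i1},V_{i2},\ldots$, so it does not depend on the policy. After $P_{ij}$ the marked arrivals again form a Poisson process, independent of the visit times. Hence the expected reward from customers who arrive at queue $i$ during $V_{ij}$ does not depend on the policy either. Customers who arrive after the last visit to their queue earn nothing.

There remain the arrivals during the absences. The evolution of the system up to $P_{ij}$ is independent of $V_{ij},V_{i,j+1},\ldots$. Average over these visit times first, and then apply the compensation formula for a marked Poisson process. This shows that the arrivals during the $j$-th absence earn $\lambda_i\rho_{ij}\e[G_{ij}]$ in expectation. Summation by parts gives
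\begin{equation}\label{eq:parts}
\sum_{i,j}\lambda_i\rho_{ij}G_{ij}=\sum_{i,j}g_{ij}P_{ij}-\sum_{i,j}\lambda_i\rho_{i,j+1}V_{ij}.
\end{equation}
Whether a visit $v$ precedes $(i,j)$ is settled by the time $v$ is selected, so this event is independent of the slot length $T_v$. Therefore
\begin{equation}\label{eq:nominal}
\e[P_{ij}]=\e[E_i]+\sum_v\e\bigl[T_v\ind\{v\text{ precedes }(i,j)\}\bigr]=\e[E_i]+\e[z_{ij}],
\end{equation}
and the lemma follows.
\end{proof}

\subsection{The index rule}
Fix a queue $i$ and a round, and let $j_0+1,\ldots,j_0+M$ be the numbers of the visits to $i$ in that round. Put $\Gamma(k)=\sum_{l=1}^kg_{i,j_0+l}$ for $0\le k\le M$, and let $\widehat\Gamma$ be the greatest convex minorant of $\Gamma$. The \emph{index} of visit $(i,j_0+k)$ is
\[
I_{i,j_0+k}=\frac{\widehat\Gamma(k)-\widehat\Gamma(k-1)}{\tau_i}.
\]
We call visits $j_0+k$ and $j_0+k+1$ \emph{linked} if $\Gamma(k)>\widehat\Gamma(k)$. In a Hamiltonian tour there are no links and $I_{ij}=g_{ij}/\tau_i$.

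The \emph{index route} sorts each round by increasing index, breaking ties by queue number and then by visit number. By convexity it keeps the visits to a queue in their proper order. Linked visits have equal indices, so it makes them consecutive.

\begin{theorem}\label{th:index}
Consider any plan, any rewards and any initial queue lengths.
\begin{enumerate}
\item[(i)] A policy maximises the expected total reward among all adaptive policies if and only if, almost surely, each round is performed in non-decreasing order of index and linked visits occupy consecutive slots. In particular the index route is optimal.
\item[(ii)] If the durations are deterministic and all $a_{ij}=1$, then the index route maximises $\p[\theta\ge k]$ among all adaptive policies, simultaneously for every $k$.
\end{enumerate}
\end{theorem}

Lemma~\ref{l:reward} has turned part (i) into a single-machine sequencing problem. Its solution is the ratio rule of Smith~\cite{smith}, in the form for chains of jobs (see Sidney~\cite{sidney}), and the passage to mean durations in~\eqref{eq:nominal} goes back to Rothkopf~\cite{rothkopf}. We include the argument in order to identify the cases of equality.

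\begin{proof}
(i) The nominal start of a round is a constant. We may therefore maximise $\Phi$ round by round, measuring $z$ from the beginning of the round. For the visits $k=1,\ldots,M$ to one queue $i$, the difference $\Gamma-\widehat\Gamma$ is non-negative and vanishes at $0$ and $M$. Hence
\[
\sum_{k=1}^M(g_k-\tau_iI_k)z_k=-\sum_{k=1}^{M-1}\bigl(\Gamma(k)-\widehat\Gamma(k)\bigr)(z_{k+1}-z_k)\le-\tau_i\sum_{k=1}^{M-1}\bigl(\Gamma(k)-\widehat\Gamma(k)\bigr),
\]
with equality exactly when linked visits are consecutive. For all the visits of the round together,
\begin{equation}\label{eq:pairs}
\sum_v\tau_vI_vz_v=\sum_{v'\text{ before }v}\tau_v\tau_{v'}I_v\le\sum_{\{v,v'\}}\tau_v\tau_{v'}\max(I_v,I_{v'}),
\end{equation}
with equality exactly when the indices are in non-decreasing order. Neither upper bound depends on the route, and the index route attains both. Lemma~\ref{l:reward} now gives (i).

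(ii) Generate at time zero the initial marks, the randomisation, and the marked arrivals at queue $i$ during each $V_{ij}$, timed from $P_{ij}$. These determine the number $\theta_0$ of departures among the initial customers and those arrivals, and $\theta_0$ is the same for all policies.

Since visit times are deterministic, the mark of a customer who arrives during the $j$-th absence determines whether he will leave by the end of the plan. He does so with probability $\rho_{ij}$. Count such customers at their arrival instants. The resulting point process has a continuous compensator with final value $\Psi=\sum_{i,j}\lambda_i\rho_{ij}G_{ij}$. By~\eqref{eq:parts}, $\Psi-\Phi$ is a constant. So $\Psi\le\Psi^*$, where $\Psi^*$ is the deterministic value for the index route.

Continue the point process at unit rate after the plan ends. The time-change theorem~\cite[Chapter~II]{bremaud} states that a simple point process with an intensity and a compensator tending to infinity, run on the clock of that compensator, is a unit Poisson process $\Pi$ independent of the initial $\sigma$-field. Thus $\theta=\theta_0+\Pi(\Psi)\le\theta_0+\Pi(\Psi^*)$. The law of the right-hand side does not depend on the policy, and the index route gives equality.
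\end{proof}

\begin{remark}
Part (ii) can fail for random durations. Take one tour of two empty queues with $\lambda_i=V_i=B_i=1$ and $E_i=0$. Let $D_1=1$, and let $D_2$ be $0$ or $4$ with equal probabilities. The index route begins with queue 2 and has $\p[\theta=0]=(e^{-1}+e^{-5})/2$. The other order gives the smaller value $e^{-2}$. Prescribing the numbers of visits is also essential: a single visit that may go to either of two identical queues should go to the longer one.
\end{remark}

\subsection{A special case: Hamiltonian tours}
Let $\theta_h$ be the throughput of tour $h$. For $0<\beta<1$ we put $\beta^\infty=0$.

\begin{corollary}\label{c:tours}
Among all adaptive policies that perform Hamiltonian tours, the following hold.
\begin{enumerate}
\item[(i)] $\e[\theta_1+\dots+\theta_H]$ is maximised if and only if, almost surely, tour $h$ is arranged in non-decreasing order of $\lambda_i\,\p[K_i=H-h+1]/\tau_i$ for each $h\le H$.
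\item[(ii)] $\e[\sum_{h\ge1}\beta^{h-1}\theta_h]$ is maximised if and only if, almost surely, every tour is arranged in non-decreasing order of $\lambda_i\,\e[\beta^{K_i-1}]/\tau_i$.
\end{enumerate}
Under resampling the two indices are
\[
\frac{\lambda_ip_i(1-p_i)^{H-h}}{\tau_i}\qquad\text{and}\qquad\frac{\lambda_ip_i}{\bigl(1-\beta(1-p_i)\bigr)\tau_i}.
\]
\end{corollary}

\begin{proof}
For (i), take $a_{ih}=1$ in~\eqref{eq:g}. For (ii), apply Lemma~\ref{l:reward} to the first $H$ tours with $a_{ih}=\beta^{h-1}$, measuring $z_{ih}\in[0,c]$ from the beginning of tour $h$. We have $|g_{ih}|\le\lambda_i\beta^{h-1}$, and $g_{ih}\to\lambda_i(1-\beta)\beta^{h-1}\e[\beta^{K_i-1}]$ as $H\to\infty$. The discounted throughput has a finite mean, because $\e[\theta_h]=O(h)$. By dominated convergence this mean equals a constant plus
\[
(1-\beta)\sum_{h\ge1}\beta^{h-1}\,\e\Bigl[\sum_i\lambda_i\e[\beta^{K_i-1}]\,z_{ih}\Bigr].
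\]
Now apply~\eqref{eq:pairs} to each tour.
\end{proof}

With $H=1$ we recover~\eqref{eq:vy}, now with optimality among adaptive policies. The second theorem of~\cite{vy}, in which empty queues are skipped, corresponds to the plan $M_{i1}=\ind\{n_i>0\}$.

Longer horizons change the rule. If every $K_i$ is finite almost surely and the numbers $\lambda_i/\tau_i$ are distinct, then for all $\beta$ close to one the optimal order is that of $\lambda_i/\tau_i$, and the service times play no part. For an example under resampling, take two queues with $\tau_1=\tau_2$, $(\lambda_1,p_1)=(1,1)$ and $(\lambda_2,p_2)=(3,1/4)$. Rule~\eqref{eq:vy} visits queue 2 first. For $\beta>1/3$ queue 2 has the larger discounted index, so repeating~\eqref{eq:vy} gives the \emph{smallest} expected discounted throughput of all policies.

\section{Sojourn time}\label{s:sojourn}
From now on the assumptions stated with the law of motion are in force. Let $L_i(t)$ be the length of queue $i$, and let $t_H$ be the end of tour $H$. For a policy $\pi$ define
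\[
S_i^\pi(H)=\frac1{\lambda_icH}\,\e\Bigl[\int_0^{t_H}L_i(t)\d t\Bigr].
\]
In accordance with Little's law, we use the limiting values of $S_i^\pi(H)$ as the long-run mean sojourn time. Minimising it amounts to maximising the area under the cumulative throughput curve, since the departures by time $t$ number $n_i-L_i(t)$ plus the arrivals.

\subsection{Mean sojourn time under an arbitrary policy}
Put
\[
b_i=\e[C_{/i}],\quad m_i=\e[\min(B_i,V_i)],\quad \ell_i=b_i+m_i\le c,\quad k_i=\e\Bigl[\int_0^{V_i}\min(B_i,y)\d y\Bigr],
\]
and
\begin{equation}\label{eq:S}
S_i=\frac1c\Bigl(\frac{\ell_i^2}{p_i}+\frac{\e[C_{/i}^2]}2-b_i^2+k_i\Bigr).
\end{equation}
In tour $h$, let $u_{ih}=z_{ih}+\e[E_i]\in[0,b_i]$ be the nominal polling time of queue $i$, and let
\[
\delta_{ih}=p_iX_{ih}-\lambda_i\ell_i .
\]

\begin{lemma}\label{l:identity}
Under any adaptive policy the sums $\sum_{h\le H}\e[\delta_{ih}]$ are bounded in $H$, and
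\begin{equation}\label{eq:identity}
S_i^\pi(H)=S_i+\frac1{\lambda_icH}\sum_{h=1}^H\e[u_{ih}\delta_{ih}]+o(1),\qquad H\to\infty.
\end{equation}
\end{lemma}

\begin{proof}
Consider one tour and drop the subscripts. As in~\eqref{eq:nominal}, $\e[U]=\e[u]$. Optional stopping therefore gives $\e[X]=\e[n]+\lambda\e[u]$.

Each of the $X$ customers spends a mean time $m$ in service and leaves with probability $p$. The customers who arrive during $V$ spend a total mean time $\lambda k$ in service, and on average $\lambda m$ of them remain. In particular $\e[R\mid\mathcal G_\infty]=\lambda m-pX=-\delta-\lambda b$. By~\eqref{eq:lom},
\[
\e[n']=\e[n]-\e[\delta]\le q\,\e[n]+\lambda\ell .
\]
Thus $\e[n]$ stays bounded over the tours. The sum of the $\e[\delta]$ telescopes, so it is bounded too.

Let $W=C_{/i}-U$ be the time from the end of $V$ to the end of the tour. It is $\mathcal G_\infty$-measurable, and its mean given the history up to the polling instant is $b-u$. The area under $L$ during $V$ has mean $m\e[X]+\lambda k$. The area during the rest of the tour is $\int_0^{C_{/i}}(n+A(t))\d t+RW$. The mean area over the tour is therefore
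\begin{align*}
&m\e[X]+\lambda k+b\e[n]+\tfrac12\lambda\e[C_{/i}^2]-\e[(\delta+\lambda b)(b-u)]\\
&\qquad=\ell\,\e[X]+\lambda\bigl(k+\tfrac12\e[C_{/i}^2]-b^2\bigr)-b\e[\delta]+\e[u\delta]\\
&\qquad=\lambda cS+(\ell/p-b)\e[\delta]+\e[u\delta].
\end{align*}
Summing over the tours proves~\eqref{eq:identity}.
\end{proof}

Under a fixed order $u_{ih}$ is constant, and the sum in~\eqref{eq:identity} is bounded. So $S_i$ is the mean sojourn time under cyclic polling, which was first computed in~\cite{vy}. A policy improves on it exactly to the extent that its early visits find more customers than its late ones.

\subsection{The value of information}
Define
\[
\kappa(p)=\begin{cases}\dfrac{2p(1-p)}{2-p},&0<p\le\frac12,\\[2ex]\dfrac1{4-2p},&\frac12\le p\le1.\end{cases}
\]
The maximum of $\kappa$ is $\kappa(1)=1/2$.

\begin{theorem}\label{th:gain}
Consider Hamiltonian tours with resampling, $p_i>0$ and $\e[T_i^2]<\infty$ for all $i$.
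\begin{enumerate}
\item[(i)] Under every semi-dynamic policy, for every queue $i$,
\[
\liminf_{H\to\infty}S_i^\pi(H)\ge\bigl(1-\kappa(p_i)\bigr)S_i\ge\tfrac12S_i .
\]
For no $p\in(0,1]$ can $\kappa(p)$ be replaced by a smaller constant.
\item[(ii)] If the durations are deterministic, then under every adaptive policy
\[
\liminf_{H\to\infty}\lambda_iS_i^\pi(H)\ge\lambda_iS_i-(1-p_i/2).
\]
That is, information lowers each mean queue length by less than one customer.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Under a semi-dynamic policy $u$ is known when the tour begins, and the conditional mean of $X$ at that moment is $n+\lambda u$. Since $0\le u\le\ell$,
\begin{equation}\label{eq:semi}
\e[u\delta]=\e[pnu-\lambda u(\ell-pu)]\ge-\lambda\ell^2\psi(p),\qquad\psi(p)=\max_{0\le x\le1}x(1-px).
\end{equation}
Here $\psi(p)=1-p$ for $p\le1/2$, and $\psi(p)=1/(4p)$ otherwise. From~\eqref{eq:S} and $\e[C_{/i}^2]\ge b^2$ we get $cS\ge\ell^2(1/p-1/2)$. As $\kappa(p)=\psi(p)/(1/p-1/2)$, the bound follows from Lemma~\ref{l:identity}.

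For sharpness, take $E_i=D_i=0$ and $V_i=1/N$, and let $B_i$ equal $1/N$ with probability $p$ and $2/N$ otherwise. Then $c=\ell_i=1$, and $S_i\to1/p-1/2$ as $N\to\infty$. Let $x_N$ be a point of $\{0,1/N,\ldots,1-1/N\}$ nearest to the maximiser in~\eqref{eq:semi}. Visit queue 1 first if it is non-empty at the beginning of the tour, and at time $x_N$ otherwise. Starting from an empty system, we have $\p[n>0]\le\e[n]\le\lambda_1/p$ for this queue in every tour. By~\eqref{eq:semi},
\[
\limsup_{H\to\infty}S_1^\pi(H)\le S_1-x_N(1-px_N)(1-\lambda_1/p).
\]
As $N\to\infty$ and $\lambda_1\to0$, the ratio of the right-hand side to $S_1$ tends to $1-\kappa(p)$.

(ii) Now $U=u$. Given $\mathcal G_U$, the variable $n'$ is the sum of independent $\mathrm{Binom}(X,q)$ and $\mathrm{Poisson}(\lambda(\ell-u))$ variables. Its conditional mean is $X-\lambda u-\delta$ and its conditional variance is $pqX+\lambda(\ell-u)$. Optional stopping gives $\e[(X-\lambda u)^2]=\e[n^2]+\lambda\e[u]$. Substituting $X=(\delta+\lambda\ell)/p$, we obtain
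\[
\e[n'^2]-\e[n^2]=2\lambda\e[u\delta]-\Bigl(\frac2p-1\Bigr)\e[\delta^2]-\Bigl(\frac{2\lambda\ell}p-q\Bigr)\e[\delta]+(2-p)\lambda\ell .
\]
Sum over $H$ tours. The left-hand side is then at least $-n_i^2$, the terms in $\e[\delta]$ have a bounded sum, and the terms in $\e[\delta^2]$ are non-positive. Hence $\liminf H^{-1}\sum_h\e[u_h\delta_h]\ge-(1-p/2)\ell$. The claim follows from Lemma~\ref{l:identity} and $\ell\le c$.
\end{proof}

\begin{remark}
The factor two is specific to semi-dynamic policies. In the example above with $p=1$, visit queue 1 as soon as it is non-empty and still unvisited in the tour, and otherwise leave it until last. A customer of that queue leaves within time $2/N$ unless another customer has been present earlier in the same tour. That has probability at most $2\lambda_1$, and then he leaves within time $2$. His mean sojourn time is thus at most $2/N+4\lambda_1$, whereas $S_1\to1/2$.
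\end{remark}

\section{Dynamic control for the mean sojourn time}\label{s:control}
We now look for a policy that realises the available gain. Fix weights $w_i\ge0$ with $\sum_iw_i=1$, and let $J^\pi(H)=\sum_iw_iS_i^\pi(H)$. The choice $w_i=\lambda_i/\sum_j\lambda_j$ gives the sojourn time of an arbitrary customer. The error will be measured by
\[
\eta=\Bigl(\sum_{i=1}^N\e[T_i^2]\Bigr)^{1/2}.
\]
Note that $\eta^2=\sum_i\tau_i^2+\mathrm{Var}[C]$. In this section the constants implied by $O(\cdot)$ are absolute.

The idea is to let each queue decide for itself when to call the servers. To keep these decisions independent, we base them on the queue length that would have arisen if every call had been answered at once.

\subsection{Shadow queues}
Put $\gamma=c/\lceil c/\eta\rceil\le\eta$ and $\mathcal T=\{0,\gamma,2\gamma,\ldots,c\}$. The \emph{shadow} of queue $i$ is a queue of capacity
\[
Y_i=\Bigl\lceil\frac{2\lambda_i(12c^2+\eta^2)}{p_i^2\eta}\Bigr\rceil,
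\]
which refuses customers when it is full. In each tour it starts with some number $y_i$ of customers and receives the points of $A_i$ in $[0,c]$. It \emph{calls} once, at a $(\mathcal G^i_t)$-stopping time $s_i\in\mathcal T$. Of the $x_i$ customers it then holds, those whose service time for this tour is at most $V_i$ leave at once. The customers who arrive at the real queue during $V_i$ and do not finish then join the shadow. Its content at time $c$ is carried over to the next tour. Observe that $x_i\le\bar x_i:=y_i+A_i(c)$.

\begin{lemma}\label{l:shadow}
Suppose that the shadow of queue $i$ starts empty, or that $y_i$ has the same law in every tour. Then, under any policy, $p_i\e[\bar x_{ih}]\le3\lambda_ic$ in every tour $h$, and
\[
\frac{p_i}{\lambda_iH}\sum_{h=1}^H\e|X_{ih}-x_{ih}|\le\frac2H\sum_{h=1}^H\e|U_{ih}-s_{ih}|+3\eta+o(1).
\]
\end{lemma}

\begin{proof}
Drop the subscripts. Let $Z$ be the number of customers offered to the shadow in a tour. Given $V$, it is Poisson with mean at most $\lambda(c+V)$. The next initial content satisfies $y'\le\mathrm{Binom}(y,\p[B>V\mid V])+Z$, and the two terms are independent given $y$ and $V$. Hence
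\begin{align*}
\e[y']&\le q\,\e[y]+2\lambda c,\\
\e[y'(y'-1)]&\le q\,\e[y(y-1)]+4\lambda c\,\e[y]+\lambda^2(4c^2+\eta^2).
\end{align*}
Under either hypothesis this gives $\e[y]\le2\lambda c/p$ and $\e[y(y-1)]\le\lambda^2(12c^2+\eta^2)/p^2$. The first claim follows. Moreover, $\e[(y+Z)(y+Z-1)]\le2\lambda^2(12c^2+\eta^2)/p^2$. The number refused in a tour is at most $(y+Z-Y)^+\le(y+Z)(y+Z-1)/Y$, so its mean is at most $\lambda\eta$.

Let $\Delta$ be the number of customers who, at the beginning of a tour, belong to exactly one of the queue and its shadow. Each of them makes one attempt at service in the tour and remains with probability $q$. A customer who belongs to both leaves both or stays in both. A new customer is treated alike in the two queues unless he is refused, or is a point of $A$ between $U$ and $s$, or is a point of $A$ between $C_{/i}$ and $c$. Since $U$ and $s$ are stopping times, $\e|A(U)-A(s)|=\lambda\e|U-s|$. Also $\e[(C_{/i}-c)^2]=\mathrm{Var}[C_{/i}]+\e[V]^2\le\eta^2$. Consequently,
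\[
\e[\Delta']\le q\,\e[\Delta]+\lambda\e|U-s|+2\lambda\eta,\qquad
\e|X-x|\le\e[\Delta]+\lambda\e|U-s|+\lambda\eta .
\]
Summing the first inequality over the tours bounds $p\sum_h\e[\Delta_h]$. Substituting that bound into the sum of the second proves the lemma.
\end{proof}

\subsection{The calling policy}
The call times come from a finite linear programme. Let $P_i(x,\cdot)$ be the law of $\min(Y_i,x+\mathrm{Poisson}(\lambda_i\gamma))$. Let $Q_i(t,x;\cdot)$ be the law of the shadow's content at the end of the tour, given a call at time $t$ with $x$ customers. For $t\in\mathcal T$ and $0\le x\le Y_i$, the variable $\sigma_i(t,x)$ stands for the probability that the shadow reaches time $t$ with $x$ customers and no earlier call. The variable $\alpha_i(t,x)$ stands for the probability that, in addition, it calls at $t$. We minimise
\begin{equation}\label{eq:obj}
\sum_i\frac{w_i}{\lambda_ic}\sum_{t,x}\alpha_i(t,x)\,t\,(p_ix-\lambda_i\ell_i)
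\end{equation}
subject to $0\le\alpha_i\le\sigma_i$, $\alpha_i(c,\cdot)=\sigma_i(c,\cdot)$, $\sum_x\sigma_i(0,x)=1$, and
\begin{gather}
\sigma_i(t+\gamma,x')=\sum_x\bigl(\sigma_i(t,x)-\alpha_i(t,x)\bigr)P_i(x,x')\qquad(t<c),\label{eq:flow}\\
\sigma_i(0,y)=\sum_{t,x}\alpha_i(t,x)\,Q_i(t,x;y),\label{eq:stat}\\
\Bigl|\sum_i\tau_i\sum_{t'\le t}\sum_x\alpha_i(t',x)-t\Bigr|\le5\eta\qquad(t\in\mathcal T).\label{eq:load}
\end{gather}
Only~\eqref{eq:load} couples the queues. It asks that calls bring in work at about the speed at which the servers can do it. There are $2|\mathcal T|\sum_i(Y_i+1)$ variables, and $|\mathcal T|\le\sqrt N+2$. The proof below shows that the programme is feasible.

Fix an optimal solution. Start the shadows independently, with fictitious customers whose numbers have laws $\sigma_i(0,\cdot)$. If shadow $i$ has not yet called and holds $x$ customers at time $t\in\mathcal T$, let it call with probability $\alpha_i(t,x)/\sigma_i(t,x)$, using its own randomisation. The \emph{calling policy} $\pi^*$ chooses among the queues not yet visited in the tour as follows.
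\begin{quote}
If some of them have called, visit one whose call came first. Otherwise visit one with the smallest value of $w_i/\tau_i$.
\end{quote}
This is an admissible policy. Until queue $i$ is visited, $A_i$ is its real arrival process, so the controller knows whether it has called. To update the shadows at the end of a tour, the controller also needs some service times of customers who were not really served, and the points of $A_i$ beyond $C_{/i}$. These have no effect on the real queues, so it can draw them itself.

\begin{theorem}\label{th:call}
Consider Hamiltonian tours with resampling, $p_i>0$ and $\e[T_i^2]<\infty$ for all $i$. There is an absolute constant $C_0$ such that, for all weights and every adaptive policy $\pi$,
\[
\limsup_{H\to\infty}J^{\pi^*}(H)\le\liminf_{H\to\infty}J^\pi(H)+C_0\,\eta .
\]
In particular, if $\e[T_i^2]\le K^2c^2/N^2$ for all $i$, then the calling policy is within $C_0Kc/\sqrt N$ of the optimum, whatever the arrival rates and service times.
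\end{theorem}

No fixed order has such a guarantee. In the example in the proof of Theorem~\ref{th:gain} we have $c=1$ and $\eta=N^{-1/2}$, while for $w_1=1$ the loss of every fixed order stays bounded away from zero. We have made no attempt to keep $C_0$ small, so the bound is of interest for large $N$.

\begin{proof}
Let $\Lambda$ be the optimal value of~\eqref{eq:obj}, and put $J_0=\sum_iw_iS_i+\Lambda$. We show that every policy costs at least $J_0-O(\eta)$ and that $\pi^*$ costs at most $J_0+O(\eta)$. Both parts use Lemma~\ref{l:identity} and the identity
\begin{equation}\label{eq:diff}
u\delta-s(px-\lambda\ell)=pu(X-x)+px(u-s)+\lambda\ell(s-u),
\end{equation}
in which $u\le c$ and $\ell\le c$.

\emph{Real and nominal time.} In a given tour let $\hat z_j$ be the real start of the slot of queue $j$, and put $\xi=\max_j|\hat z_j-z_j|+\max_jE_j$. Then
\[
|\hat z_j-z_j|\le\xi,\qquad|U_j-z_j|\le\xi,\qquad0\le u_j-z_j\le\eta .
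\]
Condition on the earlier tours, on the initial contents of the shadows and on all the processes $A_j$. The partial sums of $T_j-\tau_j$, taken in the order of the visits, still form a martingale, with total variance at most $\eta^2$. Also $\e[\max_jE_j]\le\eta$. By Doob's $L^2$ inequality,
\begin{equation}\label{eq:xi}
\e[\xi\mid y_i,A_i]\le3\eta\qquad\text{for every }i.
\end{equation}

\emph{Lower bound.} Given $\pi$, start the shadows empty. Let $s_i$ be the first point of $\mathcal T$ that is at least $\min(U_i,c)$. This is a stopping time, and $|s_i-z_i|\le\xi+\eta$. The intervals $[z_i,z_i+\tau_i)$ partition $[0,c)$ and have length at most $\eta$. Hence
\[
\Bigl|\sum_i\tau_i\ind\{s_i\le t\}-t\Bigr|\le\xi+2\eta,\qquad0\le t\le c .
\]
Average the probabilities that $\sigma_i$ and $\alpha_i$ stand for over the first $H$ tours. By~\eqref{eq:xi} the averages satisfy~\eqref{eq:load}. Since $s_i$ is a stopping time, they satisfy~\eqref{eq:flow}, and they satisfy~\eqref{eq:stat} up to an error of $1/H$. The remaining constraints hold by definition. Every limit point is therefore feasible, so
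\[
\liminf_{H\to\infty}\sum_i\frac{w_i}{\lambda_icH}\sum_{h\le H}\e[s_{ih}(p_ix_{ih}-\lambda_i\ell_i)]\ge\Lambda .
\]
Both $|U_i-s_i|$ and $|u_i-s_i|$ are at most $2\xi+2\eta$. By Lemma~\ref{l:shadow}, by~\eqref{eq:xi} and by $x_i\le\bar x_i$, each term on the right of~\eqref{eq:diff} has long-run mean absolute value $O(\lambda_ic\eta)$. Lemma~\ref{l:identity} gives $\liminf J^\pi(H)\ge J_0-O(\eta)$.

\emph{The calls under $\pi^*$.} Each shadow now uses only the ingredients of its own queue, so the shadows are independent. By~\eqref{eq:flow} and~\eqref{eq:stat}, in every tour $y_i$ has law $\sigma_i(0,\cdot)$ and $(s_i,x_i)$ has law $\alpha_i$. Thus
\begin{equation}\label{eq:value}
\sum_i\frac{w_i}{\lambda_ic}\,\e[s_i(p_ix_i-\lambda_i\ell_i)]=\Lambda .
\end{equation}
Put $F(t)=\sum_j\tau_j\ind\{s_j\le t\}$ and $\zeta=\sup_{0\le t\le c}|F(t)-t|$. Comparing $F$ with an independent copy and inserting independent random signs $\varepsilon_j$, we get
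\[
\e\sup_t\bigl|F(t)-\e[F(t)]\bigr|\le2\,\e\sup_t\Bigl|\sum_j\varepsilon_j\tau_j\ind\{s_j\le t\}\Bigr|\le4\eta .
\]
The last step is Doob's inequality, applied given the $s_j$. By~\eqref{eq:load}, $|\e[F(t)]-t|\le6\eta$ on $[0,c]$, so $\e[\zeta]\le10\eta$. Omitting queue $i$ from $F$ changes $\zeta$ by at most $\eta$ and makes it independent of $(y_i,A_i)$. With $\omega=\zeta+\xi+\eta$, it follows that
\begin{equation}\label{eq:omega}
\e[\omega\mid y_i,A_i]\le16\eta\qquad\text{for every }i.
\end{equation}

\emph{Late and early visits under $\pi^*$.} We claim that in every tour
\begin{equation}\label{eq:track}
z_i-s_i\le2\omega\quad\text{for all }i,\qquad\sum_iw_i(s_i-z_i)^+\le2\omega .
\end{equation}
Let $\mathcal O(t)=\{j:\hat z_j\le t<s_j\}$ be the set of queues that have been selected by time $t$ and call only later. Suppose that it is not empty, and let $j$ be its last member in the order of the visits. Queue $j$ was selected before it called, so all queues that called by time $\hat z_j$ precede $j$. So do the other members of $\mathcal O(t)$, and the two groups are disjoint. Hence $z_j\ge F(\hat z_j)+\sum_{l\in\mathcal O(t)}\tau_l-\tau_j$. As $\hat z_j<c$, we have $F(\hat z_j)\ge z_j-\xi-\zeta$. Therefore
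\begin{equation}\label{eq:open}
\sum_{l\in\mathcal O(t)}\tau_l\le\omega\qquad\text{for all }t.
\end{equation}
A queue that precedes $i$ and calls strictly later than $i$ must have been selected before $s_i$, so it lies in $\mathcal O(s_i)$. Thus $z_i\le F(s_i)+\omega\le s_i+2\omega$, which is the first part of~\eqref{eq:track}.

For the second part, let $r(t)=w_l/\tau_l$ for $t\in[z_l,z_l+\tau_l)$, so that $\int_0^cr(t)\d t=1$. Suppose that $z_j\le t<s_j-\xi$. Then $j\in\mathcal O(t+\xi)$, so $j$ was selected because it had the smallest ratio among the unvisited queues. The queue whose nominal interval contains $t$ was one of them, whence $w_j\le r(t)\tau_j$. By~\eqref{eq:open},
\[
\sum_jw_j(s_j-\xi-z_j)^+=\int_0^c\sum_jw_j\ind\{z_j\le t<s_j-\xi\}\d t\le\omega\int_0^cr(t)\d t=\omega .
\]
Since $\xi\le\omega$, this proves~\eqref{eq:track}.

\emph{Upper bound.} Multiply~\eqref{eq:diff} by $w_i/(\lambda_ic)$, sum over $i$, take expectations and average over the tours. By~\eqref{eq:omega} and~\eqref{eq:track}, both $\sum_iw_i\e|U_i-s_i|$ and $\sum_iw_i\e|u_i-s_i|$ are $O(\eta)$. The third term of~\eqref{eq:diff} therefore contributes $O(\eta)$, and by Lemma~\ref{l:shadow} so does the first in the limit. For the second term,
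\[
p_i\e[x_i(u_i-s_i)]\le p_i\e[\bar x_i(2\omega+\eta)]=O(\lambda_ic\eta),
\]
by~\eqref{eq:track}, \eqref{eq:omega} and Lemma~\ref{l:shadow}. Together with~\eqref{eq:value} and Lemma~\ref{l:identity}, this gives $\limsup J^{\pi^*}(H)\le J_0+O(\eta)$.
\end{proof}

For the sojourn time of an arbitrary customer, $w_i/\tau_i$ is proportional to $\lambda_i/\tau_i$. So when no call is waiting, the servers follow the limit as $\beta\to1$ of the discounted index in Corollary~\ref{c:tours}.

Replacing a hard constraint by its average, as in~\eqref{eq:load}, is the relaxation of Whittle~\cite{whittle}. Steering a system by independent simulated copies of its components is the method of Hong, Xie, Chen and Wang~\cite{hong}, who obtained an $O(N^{-1/2})$ gap for restless bandits under a synchronisation assumption. Zhang, Hong and Wang~\cite{zhang} reached that rate for heterogeneous weakly coupled decision processes under a mixing assumption. Those theorems do not cover the present model. They require the components to move independently given the actions, whereas here all queues share the random durations, and the servers must make a visit even when no queue asks for one. Their bounds also involve synchronisation or mixing times, while ours is uniform as $p_i\to0$. We do not know whether the order of the error in Theorem~\ref{th:call} can be improved.

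\end{document}
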